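\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cV}{\mathcal V}
\newcommand{\sL}{\mathsf L}
\newcommand{\sO}{\mathsf O}
\DeclareMathOperator{\Tr}{Tr}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\allowdisplaybreaks

\begin{document}
\title{Zeros of Corrections to Orthogonal Ensemble Moments, Non-Orientable Ribbon Graphs, and Narayana Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that, for every $k\ge1$, the $1/N^k$ correction to the GOE spectral density has a Stieltjes transform with only imaginary zeros and a Fourier transform with only real zeros. The same holds for the part of this correction that counts non-orientable ribbon graphs. We also show that the corresponding corrections to the LOE moments, which are non-orientable analogues of the Narayana polynomials, are real-rooted for all moments when $k\le3$, and for all sufficiently high moments for each fixed $k\ge4$.
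\end{abstract}

\section{Introduction}

At leading order, the moments of the classical Gaussian and Laguerre ensembles count planar diagrams, and their generating functions have well placed zeros. The Fourier transform of the semicircle law is $J_1(2t)/t$, whose zeros are real. The moments of the Marchenko--Pastur law are the Narayana polynomials in the aspect ratio, and these are real-rooted too.

For the orthogonal ensembles, the corrections in $1/N$ bring in non-orientable surfaces. Mingo \cite{Min19} described the first correction for the Gaussian orthogonal ensemble (GOE) by non-crossing annular pairings. Rahman, Munoz George and Mingo \cite{RMM} matched these pairings with ribbon graphs on the real projective plane and gave an annular model for the Klein bottle. For the Laguerre orthogonal ensemble (LOE), their models are annular permutations graded by the number of cycles, so each of these surfaces acquires its own Narayana polynomials. We ask whether the zeros stay in place when the sphere is replaced by a non-orientable surface.

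The closest earlier work is that of Coulter, Do and Moskovsky \cite{CDM}. They conjectured real-rootedness for weighted counts of bipartite maps on orientable surfaces and for deformed monotone Hurwitz numbers. The Hurwitz conjecture was extended to a $b$-deformation in \cite{CD}, and its genus zero case was proved in \cite{ZL}. The real-rootedness theorems of \cite{Sta11,CF} concern polynomials that sum over the genus, whereas we fix the surface. The first several corrections to the GOE and LOE resolvents were computed in \cite{WF,FRW}. We know of no earlier result on their zeros at general order.

In the rest of this introduction, we recall the relevant ribbon graphs and recurrences, and then state our results. Section \ref{s2} treats the GOE at every order. Section \ref{s3} treats the LOE, using the Gaussian result to control the zeros near the origin.

\subsection{Polygon Gluings and Moment Recurrences}

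\begin{definition}[Ribbon graphs]
Glue the labelled sides of an $n$-gon in pairs, with or without a twist. Following \cite{RMM}, let $a_g(n)$ be the set of gluings that give an orientable surface of genus $g$, and $b_k(n)$ the set of those that give a non-orientable surface of Euler genus $k$. The classes of identified corners are the \textit{boundaries} of the ribbon graph. For a $2n$-gon with alternately black and white corners, let $\widetilde a_{g,p}(n)$ and $\widetilde b_{k,p}(n)$ be the corresponding sets of colour-preserving gluings with $p$ white boundaries.
\end{definition}

We put $|a_0(0)|=1$. Any quantity with a negative or non-integer index is zero. Write
\begin{align*}
\mathsf a_m&=\sum_g|a_g(2m)|N^{m+1-2g},&\mathsf b_m&=\sum_{k\ge1}|b_k(2m)|N^{m+1-k},\\
\sL_n&=\sum_{g,p}|\widetilde a_{g,p}(n)|M^pN^{n+1-2g-p},&\sO_n&=\sL_n+\sum_{k\ge1,\,p}|\widetilde b_{k,p}(n)|M^pN^{n+1-k-p}.
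\end{align*}
With off-diagonal variance one, $\E\Tr H^{2m}$ equals $\mathsf a_m$ for the Gaussian unitary ensemble and $\mathsf a_m+\mathsf b_m$ for the GOE. If $Z$ is an $M\times N$ matrix of independent standard Gaussians, then $\E\Tr(Z^\dagger Z)^n$ equals $\sL_n$ in the complex case and $\sO_n$ in the real case \cite[\S1.1]{RMM}. We use four known recurrences, due respectively to Harer and Zagier \cite{HZ}, Ledoux \cite{Led}, Haagerup and Thorbj\o rnsen \cite{HT}, and Cunden, Mezzadri, Simm and Vivo \cite{CMSV} (see also \cite{CMOS}).

\begin{proposition}[Moment recurrences]
Let $s=M+N$, $a=M-N$, and $\sL_n^-=\sL_n(M-1,N-1)$. For $m\ge1$ and $n\ge2$,
\begin{gather}
(m+1)\mathsf a_{m}=(4m-2)N\mathsf a_{m-1}+(m-1)(2m-1)(2m-3)\mathsf a_{m-2},\label{HZ}\\
\mathsf b_m=(4N-2)\mathsf b_{m-1}+\mathsf a_{m-1}+(2m-2)(2m-3)(4\mathsf b_{m-2}+3\mathsf a_{m-2}),\label{Led}\\
(n+2)\sL_{n+1}=(2n+1)s\sL_n+(n-1)(n^2-a^2)\sL_{n-1},\label{HT}\\
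\sO_{n+1}-2(s-1)\sO_n+\big(a^2-(2n-1)^2\big)\sO_{n-1}=\tfrac{3}{n-1}\big((s-n-1)\sL_n^--\sL_{n+1}^-\big).\label{CMSV}
\end{gather}
\end{proposition}

\subsection{Zeros of the Correction Terms}

Throughout, $k\ge1$ and $\eps\in\{0,1\}$. We set
\[
\mu_k(m)=|b_k(2m)|+\eps|a_{k/2}(2m)|,\qquad
\mathcal N_{k,n}(c)=\sum_p\big(|\widetilde b_{k,p}(n)|+\eps|\widetilde a_{k/2,p}(n)|\big)c^p.
\]
Thus, $\eps=0$ isolates the non-orientable surface of Euler genus $k$, while $\eps=1$ gives the full $1/N^k$ correction to the GOE and LOE moments.

\begin{theorem}[Stieltjes transforms]\label{thm1}
For every $k\ge1$,
\[
\sum_m\frac{\mu_k(m)}{z^{2m+1}}=\frac{(w-1)\,r_k^\eps(w)}{2(z^2-4)^{k-1/2}},\qquad w=\frac z{\sqrt{z^2-4}},
\]
where $r_k^\eps$ is a polynomial of degree $k-1$ whose zeros are simple and lie in $(-1,1)$. In particular, the finite zeros of this function, on both sheets, lie on the imaginary axis.
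\end{theorem}

\begin{theorem}[Fourier transforms]\label{thm2}
For every $k\ge1$, the entire function
\[
\phi_k(t)=\sum_m(-1)^{m-k}\mu_k(m)\frac{t^{2m}}{(2m)!}
\]
has only real zeros. Apart from the origin, they are simple.
\end{theorem}

\begin{theorem}[Non-orientable Narayana polynomials]\label{thm3}
The polynomial $\mathcal N_{k,n}$ has only real zeros
\begin{enumerate}
\item for all $n\ge k+1$, if $k\le3$;
\item for all $n\ge n_0(k)$, for some $n_0(k)$, if $k\ge4$.
\end{enumerate}
\end{theorem}

For $n\le k$, the polynomial $\mathcal N_{k,n}$ vanishes. The first part of Theorem \ref{thm3} covers the projective plane and Klein bottle permutations of \cite{RMM}. In both parts, Newton's inequalities show that the coefficients are log-concave. Our threshold $n_0(k)$ is not explicit, and we leave the cases $k\ge4$, $n<n_0(k)$ open.

\section{Zeros of the Corrections to the GOE Moments}\label{s2}

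We restrict the Stieltjes transforms to the imaginary axis and count sign changes there. The corrections are the coefficients of a divergent series that solves a differential equation. We construct exact solutions in two half-planes, and their difference gives an integral formula for each coefficient. This formula has the factorial-over-power form familiar from adiabatic expansions \cite{Ber,BT}. To count zeros, we need error bounds that are explicit and uniform on the whole line.

\subsection{Algebraic Form of the Corrections}

In this section, $\rho=\sqrt{x^2+4}$ and $w=x/\rho$. For large $x$, define
\[
A_g(x)=\sum_m(-1)^m|a_g(2m)|x^{-2m-1},\qquad B_k(x)=\sum_m(-1)^{m-k}|b_k(2m)|x^{-2m-1},
\]
and $B_k^\eps=B_k+\eps A_{k/2}$. With $B_0=0$, equations \eqref{HZ} and \eqref{Led} become
\begin{align}
\rho^2A_g'-xA_g+2\chi_{g=0}&=A_{g-1}''',\label{eqA}\\
\rho^2B_k+2B_{k-1}-4B_{k-2}''&=A_{(k-1)/2}+3A_{(k-2)/2}'',\label{eqB}
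\end{align}
where $\chi$ denotes an indicator. Equation \eqref{eqA} determines $A_g$ up to a multiple of $\rho$, which is fixed by decay at $+\infty$. We find $A_0=(\rho-x)/2$, $A_1=\rho^{-5}$, and $A_2=21(x^2-1)\rho^{-11}$. For $g\ge1$, the equation reads $(A_g/\rho)'=\rho^{-3}A_{g-1}'''$. By induction, $A_g$ is a linear combination of $\rho^{-4g-1},\rho^{-4g-3},\ldots,\rho^{-6g+1}$. As $4\rho^{-2}=1-w^2$, the product $\rho^{4g+1}A_g$ is an even polynomial in $w$ of degree at most $2g-2$.

For a polynomial $r$, we have
\begin{equation}\label{theta}
-\frac{d}{dx}\,\frac{r(w)}{\rho^m(1+w)}=\frac{(\theta_mr)(w)}{\rho^{m+1}(1+w)},\qquad \theta_mr=\big((m-1)w+1\big)r+(w^2-1)r'.
\end{equation}
Hence, \eqref{eqB} gives
\begin{equation}\label{form}
B_k^\eps=\frac{2r_k^\eps(w)}{\rho^{2k+1}(1+w)},\qquad r_k^\eps=r_k+\eps\,\frac{1+w}2\,\rho^{2k+1}A_{k/2},
\end{equation}
where
\[
r_k=-2r_{k-1}+4\theta_{2k-2}\theta_{2k-3}r_{k-2}+\frac{1+w}2\rho^{2k-1}\big(A_{(k-1)/2}+3A''_{(k-2)/2}\big).
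\]
By induction, $r_k^\eps$ is a polynomial of degree at most $k-1$. Substituting $z=ix$ in \eqref{form} gives the formula in Theorem \ref{thm1}. We extend $A_g$ and $B_k$ to $x\in\R$ with $\rho>0$, so that $w$ ranges over $(-1,1)$. \textit{It remains to show that $B_k^\eps$ changes sign $k-1$ times on $\R$.}

The recurrence gives $r_1=1$ and the following table. In each row, the polynomial alternates in sign at the listed points, which proves Theorem \ref{thm1} for $k\le5$.
\[
\begin{array}{l|l}
2r_2^\eps=(6+\eps)w+2+\eps&1,-1\\
2r_3=64w^2+29w-11&1,0,-1\\
8r_4^\eps=3780w^3+1732w^2-1348w-260+21\eps(1+w)(5w^2-1)&1,0,-\frac12,-1\\
8r_5=81920w^4+39185w^3-44783w^2-12989w+2499&1,\frac12,0,-\frac12,-1
\end{array}
\]

\subsection{Estimates for Gamma and Parabolic Cylinder Functions}

Standard facts on special functions are taken from \cite[Ch.~5, 10, 12]{DLMF}.

\begin{lemma}[Stirling ratio]\label{lemG}
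Let $G(z)=\Gamma(z)e^zz^{1/2-z}/\sqrt{2\pi}$. On $\Re z\ge0$, $z\ne0$,
\begin{enumerate}
\item $|G(z)|$ is non-increasing and $|z^{1/2}G(z)|$ is non-decreasing along rays from the origin;
\item $-\pi/4\le\arg G(z)\le0$ when $\Im z\ge0$;
\item $|G(z)|\le1+(2\pi|z|)^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\Re z>0$, Binet's second formula gives
\[
-\frac{zG'(z)}{G(z)}=\int_0^\infty\frac z{z^2+t^2}\,\frac{2t\,dt}{e^{2\pi t}-1}.
\]
The first factor has positive real part and integral $\pi/2$, while the second lies in $(0,1/\pi]$. Thus, $\Re(zG'/G)\in[-\frac12,0]$. This real part is the derivative of $\log|G|$ in $\log|z|$, and also of $\arg G$ in $\arg z$. This proves (1) and (2). For $y>0$, we have $|G(iy)|^2=(1-e^{-2\pi y})^{-1}\le1+(2\pi y)^{-1}$. So the bounded analytic function $G(z)/(1+(2\pi z)^{-1/2})$ has modulus at most one on the imaginary axis, and (3) follows from the maximum principle.
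\end{proof}

For $\Re\lambda\ge0$, $\lambda\ne0$, and $x\in\R$, let
\[
U(x)=D_{-\lambda}(\sqrt\lambda\,x),\qquad V(x)=\sqrt\lambda\,D_{-\lambda-1}(\sqrt\lambda\,x),\qquad\Psi=(U,V)^\intercal,
\]
where $D_\nu$ is the parabolic cylinder function. Its recurrences give the Landau--Zener system
\begin{equation}\label{LZ}
\Psi'=-\lambda K\Psi,\qquad K=\begin{pmatrix}x/2&1\\1&-x/2\end{pmatrix}.
\end{equation}
Define
\[
\sigma(x)=\frac12\int_0^x\rho,\qquad S=\sigma-\frac{i\pi}2,\qquad\alpha(x)=\int_x^\infty\rho^{-2}\in\Big(0,\frac\pi2\Big).
\]
Then, $x=2\cot2\alpha$ and $\rho=\tan\alpha+\cot\alpha=1/(\sin\alpha\cos\alpha)$. The vectors $e_1=(\cos\alpha,\sin\alpha)^\intercal$ and $e_2=(-\sin\alpha,\cos\alpha)^\intercal$ are eigenvectors of $K$ with eigenvalues $\pm\rho/2$. We introduce normalised functions $u,v,j_u,j_v,\beta,\gamma$ by
\[
\Psi=\Big(\frac e\lambda\Big)^{\lambda/2}e^{-\lambda\sigma}\binom uv,\qquad
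\int_x^\infty\Psi=\Big(\frac e\lambda\Big)^{\lambda/2}e^{-\lambda\sigma}\binom{j_u}{j_v},\qquad
\binom uv=\beta e_1+\gamma e_2.
\]
Direct substitution shows that $u^2-v^2-xuv=-\rho\beta\gamma$.

\begin{lemma}[Uniform bounds]\label{lemJ}
For all real $x$, we have $|u|,|v|\le1$ and $|j_u|,|j_v|\le(2/\rho+2\alpha)/|\lambda|$. These four functions are analytic in $\Re\lambda>0$ and continuous up to the imaginary axis, away from $\lambda=0$. For $x\ge0$, moreover,
\begin{gather}
|\gamma|\le\frac{2.31}{|\lambda|\rho^3},\qquad\Big|\frac u{\cos\alpha}-1\Big|,\ \Big|\frac v{\sin\alpha}-1\Big|\le\frac{2.31}{|\lambda|\rho^2},\label{est1}\\
|vj_u|+|uj_v|+4\rho|\beta\gamma|\le\frac{40\sin\alpha}{|\lambda|\rho}.\label{est2}
\end{gather}
\end{lemma}

\begin{proof}
\begin{enumerate}
\item Equation \eqref{LZ} becomes $\beta'=-\gamma\rho^{-2}$ and $\gamma'=\lambda\rho\gamma+\beta\rho^{-2}$. As $x\to+\infty$, we have $\sigma=x^2/4+\log x+\frac12+o(1)$, so the asymptotics $D_\nu(z)\sim z^\nu e^{-z^2/4}$ give $(\beta,\gamma)\to(1,0)$. The derivative of $|\beta|^2+|\gamma|^2$ is $2\rho|\gamma|^2\Re\lambda\ge0$. Hence, $|u|^2+|v|^2=|\beta|^2+|\gamma|^2\le1$.

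\item Integrating the equation for $\gamma$ gives
\[
\gamma(x)=-\int_x^\infty e^{-2\lambda(\sigma(t)-\sigma(x))}\beta\rho^{-2}\,dt,
\]
so $|\gamma|\le\alpha$ and $\int_x^\infty|\beta'|\le\alpha^2/2$. Let $x\ge0$, so that $\alpha\le\pi/4$. Integration by parts gives
\[
|\lambda\gamma|\le\rho^{-3}+\int_x^\infty|(\beta\rho^{-3})'|\le(2+\alpha^2/2)\rho^{-3}\le2.31\rho^{-3}.
\]
In turn, $|\beta-1|\le2.31\,\alpha/(|\lambda|\rho^3)$. Now, $u/\cos\alpha=\beta-\gamma\tan\alpha$ and $v/\sin\alpha=\beta+\gamma\cot\alpha$. Since $\alpha+\tan\alpha\le\alpha+\cot\alpha\le\rho$, we obtain \eqref{est1}.

\item By \eqref{LZ} and integration by parts,
\[
\lambda\int_x^\infty\Psi=K^{-1}\Psi(x)+\int_x^\infty(K^{-1})'\Psi,
\]
where
\[
K^{-1}=\frac1{\rho^2}\begin{pmatrix}2x&4\\4&-2x\end{pmatrix},\qquad(K^{-1})'=\frac1{\rho^4}\begin{pmatrix}8-2x^2&-8x\\-8x&2x^2-8\end{pmatrix}.
\]
These matrices have norms $2/\rho$ and $2/\rho^2$. This proves the convergence of the improper integral, its regularity in $\lambda$, and the general bound on $j_u,j_v$.

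\item For $x\ge0$, we have $2\alpha\le\pi/\rho$, so $|\lambda j_u|\le(2+\pi)/\rho$. Also, $|v|\le\sin\alpha+\alpha\cos\alpha\le2\sin\alpha\le3/\rho$. The second row of the identity in step 3 then gives
\[
|\lambda j_v|\le\frac{4+6}{\rho^2}+\int_x^\infty\Big(\frac{8t}{\rho^4}+\frac6{\rho^3}\Big)dt\le\frac{20}{\rho^2},
\]
because $\int_x^\infty\rho^{-3}=1/(\rho(\rho+x))$. Finally, $1/\rho\le\sin\alpha$ and $2(2+\pi)+20+4(2.31)<40$, which yields \eqref{est2}.\qedhere
\end{enumerate}
\end{proof}

\subsection{An Integral Formula for Every Order}

Write $G_+=G(\lambda/2)$ and $G_-=G(\lambda)/G(\lambda/2)$.

\begin{proposition}[Integral formula]\label{propint}
For $k\ge2$ and $x\ge0$,
\begin{align*}
B_k^\eps(x)&=\frac1{2\pi}\Im\int_0^{i\infty}\lambda^{k-1}\Big(\sqrt{2\pi/\lambda}\;G_+e^{-\lambda S}v+G(\lambda)e^{-2\lambda S}h\Big)d\lambda,\\
B_k^\eps(-x)&=\frac1{2\pi}\Im\int_0^{i\infty}\lambda^{k-1}\Big(i(-1)^{k-1}\sqrt{2\pi/\lambda}\;G_-e^{-\lambda S}u+G(\lambda)e^{-2\lambda S}h\Big)d\lambda,
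\end{align*}
where $h=-vj_u-(-1)^kuj_v-2\eps(1+(-1)^k)\rho\beta\gamma$, and all functions on the right are evaluated at $x$.
\end{proposition}

\begin{proof}
Write $\check U(x)=U(-x)$ and $\check V(x)=V(-x)$. Then, $(\check U,-\check V)^\intercal$ also solves \eqref{LZ}. From $D_{-m}(0)=2^{-m/2}\sqrt\pi/\Gamma(\frac{1+m}2)$, the Wronskian is
\[
\Omega=U\check V+\check UV=\frac{\sqrt{2\pi\lambda}}{\Gamma(1+\lambda)},\qquad\text{so that}\qquad\frac{(e/\lambda)^\lambda}\Omega=G(\lambda).
\]
\begin{enumerate}
\item \textit{Exact solutions.} Modelled on the classical formula for the GOE density \cite{AFNM}, let
\[
\cA=\frac{U\check U+V\check V-xV\check U}\Omega,\qquad\cB=\frac\lambda{2\Omega}V\int_{-x}^\infty U,\qquad\cB^*=\frac\lambda{2\Omega}\check U\int_x^\infty V.
\]
Equation \eqref{LZ} gives $\cA'=-V\check U/\Omega$, $\cA''=\lambda(U\check U-V\check V)/\Omega$, and $4V''=(\lambda^2\rho^2+2\lambda)V$. It follows that
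\begin{equation}\label{exact}
\rho^2\cA'-x\cA+2=\lambda^{-2}\cA''',\qquad\rho^2\cB+2\lambda^{-1}\cB-4\lambda^{-2}\cB''=\cA+3\lambda^{-1}\cA''.
\end{equation}
Both sides of the second equation equal $(4U\check U-2V\check V-xV\check U)/\Omega$. As $\sigma$ is odd, the exponentials cancel in $\cA,\cB,\cB^*$. By lemmas \ref{lemG} and \ref{lemJ}, these three functions are $O(1+|\lambda|^{-1/2})$ on $\Re\lambda\ge0$, locally uniformly in $x$.

\item \textit{Connection formulas.} In this step and the next two, $\lambda=i\tau$ with $\tau>0$. The evolution \eqref{LZ} is then unitary, $\nu=|U|^2+|V|^2$ is constant, and $(\overline V,-\overline U)^\intercal$ is a solution orthogonal to $\Psi$. We expand $(\check U,-\check V)^\intercal$ in this basis at $x=0$, where $|V/U|^2=\tanh(\pi\tau/2)$. This gives
\begin{equation}\label{conn}
\check U=e^{i\pi\lambda}U+\Omega\overline V/\nu,\qquad\check V=-e^{i\pi\lambda}V+\Omega\overline U/\nu.
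\end{equation}
In particular, the improper integrals $I_U=\int_\R U$ and $I_V=\int_\R V$ converge.

\item \textit{Two integrals.} For $\Re m>0$, we have $\Gamma(m)D_{-m}(z)=e^{-z^2/4}\int_0^\infty t^{m-1}e^{-zt-t^2/2}dt$. For large $\eta>0$, Fubini's theorem then gives
\[
\int_\R e^{-\eta y^2}D_{-m}(e^{i\pi/4}y)\,dy=\frac{\Gamma(m/2)}{\Gamma(m)}\Big(\frac\pi{4\eta+i}\Big)^{1/2}\Big(\frac{2(4\eta+i)}{4\eta-i}\Big)^{m/2}.
\]
Continue this identity to $m=\lambda$ and $m=\lambda+1$. Since $\Psi$ is bounded, it then continues to all $\eta>0$. Letting $\eta\to0$ and using Abel's theorem, we obtain
\[
\frac{I_U}\Omega=2^{(\lambda-1)/2}e^{i\pi\lambda/2}\,\Gamma\Big(\frac\lambda2\Big),\qquad\frac{I_V}\Omega=i\lambda^{-1/2}2^{\lambda/2}e^{i\pi\lambda/2}\,\Gamma\Big(\frac{\lambda+1}2\Big).
\]
With the duplication formula, this says that
\begin{equation}\label{mains}
\frac{I_UV}\Omega=\sqrt{2\pi/\lambda}\;G_+e^{-\lambda S}v,\qquad\frac{I_VU}\Omega=i\sqrt{2\pi/\lambda}\;G_-e^{-\lambda S}u.
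\end{equation}

\item \textit{Jumps.} On the imaginary axis, replacing $\lambda$ by $-\lambda$ is complex conjugation. Put $T=G(\lambda)e^{-2\lambda S}$. Write $\int_{-x}^\infty U=I_U-\int_x^\infty\check U$, and likewise for $V$, and insert \eqref{conn}. The terms containing $1/\nu$ cancel, leaving
\begin{align*}
\cA(x,\lambda)-\cA(x,-\lambda)&=-T\rho\beta\gamma+\overline{T\rho\beta\gamma},\\
\cB(x,\lambda)-\cB^*(x,-\lambda)&=\tfrac\lambda2\big(I_UV/\Omega-Tvj_u+\overline{Tuj_v}\big),\\
\cB(-x,\lambda)-\cB^*(-x,-\lambda)&=\tfrac\lambda2\big(\overline{I_VU/\Omega}-Tvj_u+\overline{Tuj_v}\big).
\end{align*}
Since $|e^{-\lambda S}|=e^{-\pi\tau/2}$, these jumps decay exponentially.

\item \textit{Cauchy's formula.} Let $\Phi$ equal $\cA(x,\lambda)$ in the right half-plane and $\cA(x,-\lambda)$ in the left, or else $\cB(x,\lambda)$ in the right and $\cB^*(x,-\lambda)$ in the left. Let $\Delta$ be its jump, right minus left. By the bounds in step 1,
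\[
\Phi(\lambda)-\Phi(1)=\frac1{2\pi i}\int_{-i\infty}^{i\infty}\Delta(\zeta)\Big(\frac1{\lambda-\zeta}-\frac1{1-\zeta}\Big)d\zeta\qquad(\lambda>0).
\]
As $\Delta(\overline\zeta)=\overline{\Delta(\zeta)}$, we get an expansion $\Phi\sim\sum_{j\ge0}c_j(x)\lambda^{-j}$ as $\lambda\to+\infty$, with
\begin{equation}\label{cj}
c_j=\frac1\pi\Im\int_0^{i\infty}\lambda^{j-1}\Delta(\lambda)\,d\lambda\qquad(j\ge1).
\end{equation}
Complex conjugates can be removed from this formula by the identity
\begin{equation}\label{conj}
\Im\int_0^{i\infty}\lambda^{j}\,\overline{f(\lambda)}\,d\lambda=(-1)^{j}\Im\int_0^{i\infty}\lambda^{j}f(\lambda)\,d\lambda.
\end{equation}

\item \textit{Identification.} The expansions are locally uniform in $x$, so they may be inserted in \eqref{exact} in the sense of distributions. For $\cA$, the odd coefficients vanish by \eqref{conj}, and the even ones satisfy \eqref{eqA}. By \eqref{est1}, $c_0(0)=\lim_{\lambda\to+\infty}(u^2+v^2)/(2uv)=1=A_0(0)$. For $g\ge1$, equations \eqref{cj} and \eqref{est1} show that $c_{2g}(x)\to0$ as $x\to+\infty$. Hence, $\cA\sim\sum_gA_g\lambda^{-2g}$. The coefficients of $\cB$ therefore satisfy \eqref{eqB}, which determines them, so $\cB\sim\sum_kB_k\lambda^{1-k}$.
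\end{enumerate}
The proposition follows on combining step 4 with \eqref{mains}, \eqref{cj}, and \eqref{conj}, and recalling that $A_{k/2}$ is even.
\end{proof}

\subsection{Sign Changes of the Stieltjes Transform}

Let $\vartheta(x)=\arg(\sigma(x)+i\pi/2)$, which decreases from $\pi$ to $0$ along $\R$. Proposition \ref{propint} suggests that $B_k^\eps$ oscillates like $\sin((k-\frac12)\vartheta)$. We check that it has the predicted sign at the extrema of this sine.

\begin{proof}[Proof of Theorem \ref{thm1} for $k\ge6$]
Fix $x\ge0$. Rotate the contour in Proposition \ref{propint} to the ray $\lambda=\Lambda/S$, $\Lambda>0$, which has argument $\vartheta\in(0,\pi/2]$. The integrand decays exponentially in the sector swept out. We obtain
\begin{equation}\label{Z}
B_k^\eps(x)=C_+\Im\big(e^{i(k-1/2)\vartheta}Z_+\big),\qquad B_k^\eps(-x)=(-1)^{k-1}C_-\Re\big(e^{i(k-1/2)\vartheta}Z_-\big),
\end{equation}
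where $C_\pm>0$ and
\[
Z_\pm=\int_0^\infty\Lambda^{k-3/2}e^{-\Lambda}G_\pm\,(1+\eta_\pm)\,d\Lambda.
\]
Since $G(\lambda)=G_+G_-$, the relative errors satisfy
\[
|\eta_+|\le\Big|\frac v{\sin\alpha}-1\Big|+\sqrt{\frac{|\lambda|}{2\pi}}\,\frac{|G_-h|}{\sin\alpha}e^{-\Lambda},\qquad
|\eta_-|\le\Big|\frac u{\cos\alpha}-1\Big|+\sqrt{\frac{|\lambda|}{2\pi}}\,\frac{|G_+h|}{\cos\alpha}e^{-\Lambda}.
\]
From $\sigma\le x\rho/2$, we get $|S|\le\rho^2/2$, and so $|\lambda|\rho^2\ge2\Lambda$. Lemma \ref{lemG} gives $|G_-|\le1$. As $\tan\alpha\le2/\rho\le1$, it also gives $|G_+|\tan\alpha\le1+0.8\Lambda^{-1/2}$. Therefore, by \eqref{est1} and \eqref{est2},
\[
|\eta_\pm|\le E(\Lambda):=\frac{1.16}\Lambda+\frac{20}{\sqrt\pi}\Big(\frac1{\sqrt\Lambda}+\frac{0.8}\Lambda\Big)e^{-\Lambda}.
\]

Let $Q_\pm=\int_0^\infty\Lambda^{k-3/2}e^{-\Lambda}|G_\pm|\,d\Lambda$. Its integrand is $\Lambda^4e^{-\Lambda}$ times $\Lambda^{k-6}\cdot\Lambda^{1/2}|G_\pm|$, and this second factor is non-decreasing by Lemma \ref{lemG}(1). Since $E$ is decreasing, Chebyshev's integral inequality bounds the average of $E$ against this integrand by
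\[
\frac1{24}\int_0^\infty\Lambda^4e^{-\Lambda}E(\Lambda)\,d\Lambda=\frac{1.16}4+\frac{20}{\sqrt\pi}\Big(\frac{\Gamma(9/2)}{24\cdot2^{9/2}}+\frac{0.8}{64}\Big)<0.68.
\]
On the other hand, $|\arg G_\pm|\le\pi/4$ by Lemma \ref{lemG}(2). Consequently,
\[
\Re Z_\pm\ge(2^{-1/2}-0.68)Q_\pm>0.02\,Q_\pm,\qquad|Z_\pm|\le1.68\,Q_\pm.
\]

For $0\le j\le k-2$, define $x_j\in\R$ by $(k-\frac12)\vartheta(x_j)=(j+\frac12)\pi$. If $x_j\ge0$, the first formula in \eqref{Z} shows that $B_k^\eps(x_j)$ has sign $(-1)^j$. If $x_j<0$, then $(k-\frac12)\vartheta(-x_j)=(k-1-j)\pi$, and the second formula gives the same sign. Finally, $\vartheta(x)\to0$ as $x\to+\infty$, so $B_k^\eps(-x)$ has sign $(-1)^{k-1}$ for large $x$. We have found $k-1$ sign changes, as required.
\end{proof}

\subsection{Zeros of the Fourier Transform}

The function $B_k^\eps$ is the Laplace transform of $\phi_k$. We invert it by the Post--Widder formula \cite{Wid}, which uses only differentiation and so is compatible with Rolle's theorem. Simplicity then follows from a perturbation argument of the kind used in \cite[Lemma~5]{ZL}.

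\begin{proof}[Proof of Theorem \ref{thm2}]
Let $\mathcal C$ be the class of functions $F=r(w)\rho^{-m}/(1+w)$, where $m\ge3$ is an integer and $r\ne0$ is a real polynomial whose zeros are simple and lie in $(-1,1)$. By Theorem \ref{thm1}, $B_k^\eps\in\mathcal C$. Each $F\in\mathcal C$ vanishes at $x=\pm\infty$. So by Rolle's theorem and \eqref{theta}, $F'\in\mathcal C$, with both $m$ and $\deg r$ raised by one.

Write $F=\sum_jc_jx^{-j-1}$ on $|x|>2$, and let $\widetilde F(t)=\sum_jc_jt^j/j!$. As $n\to\infty$,
\[
\frac{(-1)^n}{n!}\Big(\frac nt\Big)^{n+1}F^{(n)}\Big(\frac nt\Big)=\sum_jc_j\binom{n+j}j\Big(\frac tn\Big)^j\longrightarrow\widetilde F(t)
\]
locally uniformly in $t\in\mathbb C$. The middle expression has only real zeros in $|t|<n/2$, because $w\in(-1,1)$ forces $x$ to be real. By Hurwitz's theorem, $\widetilde F$ has only real zeros. In particular, so does $\phi_k$.

Suppose that $t_0\ne0$ is a multiple zero of $\phi_k$. Take $F=-(B_k^\eps)'''$, for which $\widetilde F=t^3\phi_k$, $m=2k+4$, and $\deg r\ge3$. Adding a small real multiple of $\rho^{-m}$ or $\rho^{-m-2}$ changes $r$ by a small polynomial of degree at most three, so the result stays in $\mathcal C$. These two functions transform into non-zero multiples of $t^\nu J_\nu(2t)$ and $t^{\nu+1}J_{\nu+1}(2t)$, with $\nu=(m-1)/2$. They have no common zero other than the origin, so one of them, say $g$, has $g(t_0)\ne0$. But then $t^3\phi_k+\eta g$ has non-real zeros near $t_0$ for small $\eta$ of a suitable sign, which is a contradiction.
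\end{proof}

\section{Non-Orientable Narayana Polynomials and the LOE Moments}\label{s3}

In the Laguerre setting, $r_k^\eps$ becomes the leading coefficient of a polynomial in two variables. We first derive this polynomial. For $k\le3$, we locate its zeros directly. For larger $k$, its leading coefficient is enough to treat all sufficiently high moments.

\subsection{Algebraic Form of the LOE Corrections}

Let $\delta_n=\sL_n/(MN)$ and $y_n=(\sO_n-\sL_n)/(MN)$ for $n\ge1$, with $\delta_0=y_0=0$. These are polynomials in $s$ and $MN$, with $\delta_1=y_2=1$, $\delta_2=s$, and $y_1=0$.

\begin{lemma}[Recurrence for the non-orientable part]
For $n\ge1$,
\begin{equation}\label{recy}
y_{n+1}-2(s-1)y_n+\big(a^2-(2n-1)^2\big)y_{n-1}=\delta_n+(n-1)(3n-1)\delta_{n-1}.
\end{equation}
\end{lemma}

\begin{proof}
The case $n=1$ is clear. For $n\ge2$, it suffices to take integers $M\ge N\ge2$. Let $\psi_j(t)$ be the orthonormal Laguerre functions for the weight $t^ae^{-t}$, with positive leading coefficients, and let $\varrho=\sum_{j<N}\psi_j^2$. Then, $\sL_n=\int t^n\varrho$ and $\sL_n-\sL_n^-=\int t^n\psi_{N-1}^2$. The Laguerre recurrences and the Christoffel--Darboux formula give
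\[
t\psi_{N-1}'=\tfrac12(t-s)\psi_{N-1}-\sqrt{MN}\psi_N,\qquad(t\varrho)'=-\sqrt{MN}\psi_{N-1}\psi_N.
\]
Multiplying the first identity by $2t^n\psi_{N-1}$ and integrating by parts, we find
\[
(s-n-1)\sL_n^--\sL_{n+1}^-=(s+n-1)\sL_n-\sL_{n+1}.
\]
By \eqref{HT}, the right-hand side of \eqref{CMSV} is therefore $\sL_{n+1}-(2s-3)\sL_n+(a^2-n^2)\sL_{n-1}$. Substituting $\sO_n=\sL_n+MNy_n$ on the left gives \eqref{recy}.
\end{proof}

Let $\delta_{g,n}$ and $y_{k,n}$ be the homogeneous parts of $\delta_n$ and $y_n$ of degrees $n-1-2g$ and $n-1-k$. Put $y_{k,n}^\eps=y_{k,n}+\eps\delta_{k/2,n}$, so that $\mathcal N_{k,n}(c)=c\,y_{k,n}^\eps$ at $(M,N)=(c,1)$. Define
\[
f_g=\sum_n\delta_{g,n}z^{-n},\qquad q_g=-\frac{df_g}{dz},\qquad Y_k=\sum_ny_{k,n}z^{-n-1},\qquad Y_k^\eps=Y_k+\eps f_{k/2}/z.
\]
From now on,
\[
x=z-s,\qquad\rho=\sqrt{x^2-4MN},\qquad w=x/\rho,\qquad\xi=z/\rho,\qquad\Theta=-z\frac d{dz},
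\]
with $\rho\sim z$ at infinity. For $MN=-1$, this agrees with the notation of Section \ref{s2}.

\begin{proposition}[Structure of the corrections]\label{propR}
There is a real polynomial $R_k^\eps(\xi,w)$, independent of $M,N$ and of degree at most $k-1$ in each variable, such that
\begin{equation}\label{Yform}
Y_k^\eps=\frac{2R_k^\eps(\xi,w)}{\rho^{k+2}(1+w)}.
\end{equation}
The coefficient of $\xi^{k-1}$ in $R_k^\eps$ is $r_k^\eps(w)$. The first cases are
\[
R_1=1,\qquad R_2^\eps=\xi\,r_2^\eps(w)-1,\qquad R_3=\xi^2r_3(w)-\xi(16w+6)+1.
\]
\end{proposition}

\begin{proof}
With $f=\sum_gf_g$ and $q=\sum_gq_g$, equations \eqref{HT} and \eqref{recy} become the identities of formal series
\begin{gather}
\rho^2q+xf-2=\Theta^2q,\label{eqf}\\
\rho^2Y_k+2zY_{k-1}-(2\Theta-1)^2Y_{k-2}=f_{(k-1)/2}+(3\Theta-1)q_{(k-2)/2}.\label{eqY}
\end{gather}
Multiplying \eqref{eqf} by $2\,dq/dz$ and integrating from infinity gives
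\[
f^2+2xfq+\rho^2q^2-4q=(\Theta q)^2.
\]
In genus zero, $f_0=2/(\rho(1+w))$ and $q_0=f_0/\rho$, so $f_0+xq_0=2/\rho$ and $\Theta q_0=2\xi\rho^{-2}$. For $g\ge1$, taking homogeneous parts gives
\begin{align*}
\frac4\rho f_g&=\sum_{i+j=g-1}\Theta q_i\,\Theta q_j-\sum_{\substack{i+j=g\\i,j\ge1}}\big(f_if_j+2xf_iq_j+\rho^2q_iq_j\big),\\
\rho^2q_g&=\Theta^2q_{g-1}-xf_g.
\end{align*}
In particular, $f_1=\xi^2\rho^{-3}$. Let $\cV_m(d,e)$ be the rational span of the monomials $\rho^{-m}\xi^iw^j$ with $i\le d$ and $0\le j\le i-e$. Since
\[
\Theta\rho^{-1}=\xi w\rho^{-1},\qquad\Theta\xi=\xi(\xi w-1),\qquad\Theta w=\xi(w^2-1),
\]
the operator $\Theta$ maps $\cV_m(d,e)$ into $\cV_m(d+1,e)$. The same holds after dividing both spaces by $1+w$. By induction, $f_g\in\cV_{2g+1}(2g,2)$ and $q_g\in\cV_{2g+2}(2g,1)$ for $g\ge1$. A second induction, using \eqref{eqY}, gives $(1+w)Y_k^\eps\in\cV_{k+2}(k-1,0)$. This proves \eqref{Yform}, and the first three steps give the stated polynomials.

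It remains to identify the leading coefficient. Set $MN=-1$. As $s$ is arbitrary, we may treat $z$ and $x$ as independent, with $\Theta=-z(\partial_z+\partial_x)$. Then, $f_g$ and $Y_k$ are polynomials in $z$ of degrees at most $2g$ and $k-1$, whose coefficients vanish as $x\to+\infty$. Comparing the highest powers of $z$ turns \eqref{eqf} and \eqref{eqY} into \eqref{eqA} and \eqref{eqB}. The leading coefficients are thus $A_g$ and $B_k$, and the claim follows from \eqref{form}.
\end{proof}

\subsection{Order $1/N$, $1/N^2$, and $1/N^3$ Corrections to the LOE Moments}

When $MN<0$, the generating function is a trigonometric polynomial. If all of its zeros are real, Rolle's theorem forces its Taylor coefficients to form a Sturm sequence.

\begin{proof}[Proof of Theorem \ref{thm3}(1)]
Take $N=-1/M$ with $M>0$. The correspondence between $c=-M^2$ and $s=M-1/M$ is a bijection from $(-\infty,0)$ to $\R$. Write $P_n(s)=y_{k,n}^\eps$. It suffices to show that $P_n$ has $d=n-k-1$ distinct real zeros.

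The polynomial $P_{k+1}$ is the positive constant $R_k^\eps(1,1)$. In general, the coefficient of $s^d$ in $P_n$ counts gluings with one white boundary. It is positive, because inserting two adjacent sides glued around a new black corner raises $n$ by one and preserves the surface and the white boundaries.

Fix $s\in\R$ and put $x=2\cot\varphi$ and $\rho=2/\sin\varphi$. Then,
\[
w=\cos\varphi,\qquad\xi=\cos\varphi+\frac s2\sin\varphi,\qquad t:=\frac1z=\frac{\sin\varphi}{2\xi},\qquad\frac d{dt}=2\xi^2\frac d{d\varphi}.
\]
\begin{enumerate}
\item The trigonometric polynomial $R_k^\eps$ has degree at most $2(k-1)$. We show that it has $2(k-1)$ zeros in $(0,\pi)$. Let $\varphi_0$ be the zero of $\xi$ in this interval. At $0,\varphi_0,\pi$, the values of $R_2^\eps$ are $3+\eps,-1,1$, so it has a zero on each side of $\varphi_0$. At the same points, the values of $R_3$ are $20,1,3$. At a zero of $R_2^0$, we have $\xi(3w+1)=1$, and hence
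\[
2(3w+1)^2R_3=-(14w^2+27w+21)<0.
\]
So $R_3$ has four zeros in $(0,\pi)$. Replacing $s$ by $-s$ gives as many zeros in $(-\pi,0)$. Thus, for $k\le3$, all zeros of $R_k^\eps$ in $\varphi$ are real.

\item By \eqref{Yform},
\[
\mathcal G:=\sum_nP_n(s)t^n=2^{-k}\xi\,(1-\cos\varphi)\sin^{k-1}\!\varphi\;R_k^\eps
\]
is a non-constant trigonometric polynomial with only real zeros. This property is preserved by $d/d\varphi$ and by multiplication by $\xi^2$. It therefore holds for $T=d^{n-1}\mathcal G/dt^{n-1}$. Factorising $T$ into sines shows that $(T'/T)'<0$ away from its zeros, where primes refer to $\varphi$. Evaluating at $\varphi=0$, we find that
\[
P_{n-1}(s)\ne0=P_n(s)\quad\Longrightarrow\quad P_{n-1}(s)P_{n+1}(s)<0.
\]

\item By induction from $P_{k+1}>0$, no two consecutive terms of $P_{k+1},\ldots,P_n$ vanish together. So the number of sign changes in this sequence can vary only at a zero of $P_n$, and then by at most one. It equals $d$ as $s\to-\infty$ and $0$ as $s\to+\infty$. Hence, $P_n$ has $d$ distinct real zeros.\qedhere
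\end{enumerate}
\end{proof}

\subsection{Higher Order Corrections to the LOE Moments}

The singularities of $Y_k^\eps$ are the two spectral edges $s\pm2\sqrt{MN}$. If their relative distance is of order $1/n$, the coefficient $y_{k,n}^\eps$ is governed by $\phi_k$. If they are further apart, each edge contributes separately, and we use singularity analysis \cite[Ch.~VI]{FS}.

\begin{proof}[Proof of Theorem \ref{thm3}(2)]
Fix $k\ge4$. Write $MN=r^2$, and let $\Pi_n(\omega)$ be the value of $y_{k,n}^\eps$ when $s+2r=1$ and $s-2r=\omega$. Since $y_{k,n}^\eps$ is real, homogeneous in $(s,r)$, and even in $r$, the non-zero roots of $\Pi_n$ are symmetric under $\omega\mapsto1/\overline\omega$. If $|\omega|=1$ and $r\ne0$, then $(1+c)^2/c=s^2/r^2\le0$ for $c=M/N$, so $c$ is real.

Suppose that $\mathcal N_{k,n}$ has a non-real zero for infinitely many $n$. After scaling $M,N$ and choosing the sign of $r$, we obtain zeros $\omega_n$ of $\Pi_n$ with $|\omega_n|<1$. Along a subsequence, $n|1-\omega_n|$ is bounded or tends to infinity. In both cases, we start from
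\begin{equation}\label{cauchy}
y_{k,n}^\eps=\frac1{2\pi i}\oint z^nY_k^\eps(z)\,dz,
\end{equation}
where the contour encloses both edges.

\medskip\noindent\textit{Case 1: $n|1-\omega_n|$ is bounded.} Rescale so that $s=1$ and $r=it/n$. The zeros $\omega_n$ give a bounded sequence of non-real zeros $t_n$. Substitute $z=1+\zeta/n$ in \eqref{cauchy}, with $\zeta$ on a large fixed circle. Only the coefficient of $\xi^{k-1}$ in \eqref{Yform} survives at leading order. Hence, by Proposition \ref{propR},
\[
n^{-2k}y_{k,n}^\eps\longrightarrow\frac1{2\pi i}\oint e^\zeta\,t^{-2k-1}B_k^\eps(\zeta/t)\,d\zeta=t^{-2k}\phi_k(t)
\]
locally uniformly in $t$. The limit equals $r_k^\eps(1)/(2k)!\ne0$ at the origin, and its zeros are real and simple by Theorem \ref{thm2}. By Hurwitz's theorem, the distinct zeros $t_n$ and $\overline{t_n}$ would converge along a subsequence to the same simple zero, which is impossible.

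\medskip\noindent\textit{Case 2: $n|1-\omega_n|\to\infty$.} We estimate $\Pi_n(\omega)$ uniformly for $|\omega|\le1+2/n$ as $n\delta\to\infty$, where $\delta=|1-\omega|=4|r|$. Constants depend only on $k$. By \eqref{Yform},
\[
2r^2Y_k^\eps=H(z):=(w-1)\rho^{-k}R_k^\eps(\xi,w),\qquad\rho^2=(z-1)(z-\omega).
\]
This function continues analytically to the complement of the segments $[0,1]$ and $[0,\omega]$. Choose $R\in\{1-\delta/5,\,1-\delta/10\}$ with $|R-|\omega||\ge\delta/20$. Shrink the contour in \eqref{cauchy} to the circle $|z|=R$, together with a radial Hankel loop passing at distance $1/n$ around $1$, and another around $\omega$ if $|\omega|>R$.

Let $\kappa=(3k-1)/2$, and let $\ell$ be the coefficient of $w^{k-1}$ in $r_k^\eps$. By Theorem \ref{thm1}, $\ell\ne0$. On the loop around $1$, both $1/w$ and $1/\xi$ are $O(|z-1|^{1/2}\delta^{-1/2})$. The monomial $\ell\,\xi^{k-1}w^k\rho^{-k}$ therefore dominates:
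\[
H(z)=\ell\,(2r)^k(4r)^{-\kappa}(z-1)^{-\kappa}\Big(1+O\big(|z-1|^{1/2}\delta^{-1/2}\big)\Big).
\]
By Hankel's formula, this loop contributes $C_n(1+o(1))$, where
\[
C_n=\ell\,(2r)^k(4r)^{-\kappa}\frac{n^{\kappa-1}}{\Gamma(\kappa)},\qquad|C_n|\asymp\delta^{2-2k}(n\delta)^{\kappa-1}.
\]
The same calculation at $\omega$, with $r$ replaced by $-r$, gives $C_n(\upsilon\,\omega^{n+k-\kappa}+o(1))$. Here, $|\upsilon|=1$, and $\upsilon$ is locally constant once branches are chosen continuously. If this loop is absent, then $\omega^{n+k-\kappa}=o(1)$, so the same expression applies.

On the circle, $|\rho|$ is at least a constant times $\max(\delta,|z-1|)$. Hence, $w$ is bounded and $H=O(|\rho|^{1-2k})$. The circle thus contributes $O(e^{-n\delta/10}\delta^{2-2k})=o(|C_n|)$. Altogether,
\[
2r^2\Pi_n(\omega)=C_n\big(1+\upsilon\,\omega^{n+k-\kappa}+o(1)\big).
\]

At $\omega=\omega_n$, this gives $\upsilon\,\omega_n^{n+k-\kappa}\to-1$, so $n\log|\omega_n|\to0$. Now put $\omega=\omega_ne^{\zeta/n}$ with $|\zeta|\le1$. This changes $r$ by a factor $1+o(1)$. After normalisation, $\Pi_n(\omega_ne^{\zeta/n})$ therefore converges uniformly to $1-e^\zeta$, which has a simple zero at the origin. However, $\omega_n$ and $1/\overline{\omega_n}$ give two distinct zeros, $\zeta=0$ and $\zeta=-2n\log|\omega_n|$, both tending to the origin. This contradicts Hurwitz's theorem.
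\end{proof}

\begin{remark}
The proof of Theorem \ref{thm3}(1) uses $k\le3$ only to locate the zeros of $R_k^\eps$. To remove the threshold $n_0(k)$ for a given surface, it would suffice to show that $R_k^\eps(\cos\varphi+\frac s2\sin\varphi,\cos\varphi)$ has $2(k-1)$ zeros in $(0,\pi)$ for every real $s$. We have not proved this for $k\ge4$.
\end{remark}

\end{document}
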